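\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\CE}{\mathrm{CE}}
\allowdisplaybreaks

\begin{document}

\title[Vanishing discount for semi-Markov decision problems]{Vanishing Discount for Finite Irreducible Semi-Markov Decision Problems with General Utilities and Arbitrary Sojourn Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study risk-sensitive control of a semi-Markov process as the discount rate tends to zero. States and actions are finite, every stationary policy is irreducible, and the sojourn laws are arbitrary. The criterion is an entropic mean of a continuous function of the normalized cost, and its parameter may grow at any speed. This covers power, exponential and stretched exponential utilities. We show that every limit point of the value is the unique viscosity solution of a nonlocal equation, and that a bounded number of changes of stationary rule is nearly optimal. For power utilities the limit exists under a regular variation condition, which is necessary in a two-state model, and it need not be the risk-neutral value. For the convex exponential utility we describe all limit points. The formula known from Markov models can fail even for exponential sojourn times, and for irregular sojourn laws the limit may not exist.
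\end{abstract}

\maketitle

\section{Introduction}
This article determines what happens to risk-sensitive discounted semi-Markov decision problems when the discount rate $\alpha$ tends to zero. The model is that of Bhabak and Saha \cite{BS}, who solved the problem for fixed $\alpha$ by adding the clock and the accumulated cost to the state. Unlike them, we take finitely many states and actions, and we assume that every stationary policy is irreducible. Our main theorem makes no assumption on the sojourn laws.

For ergodic Markov models, long-run behaviour is described by two principles. The first is that power utilities become risk-neutral. B\"auerle and Rieder \cite{BR} showed, under recurrence conditions, that their optimal average cost is the risk-neutral one. The second concerns the exponential utility with parameter $\gamma$. The normalized discounted value tends to $\gamma^{-1}\int_0^\gamma g(\theta)d\theta$, where $g(\theta)$ is the optimal risk-sensitive average cost. See Menaldi and Robin \cite{MR} for periodic diffusions and Cavazos-Cadena and Cruz-Su\'arez \cite{CC} for finite chains. Further results on vanishing discount are in \cite{CH,BPS}. For semi-Markov processes, general utilities on a finite horizon are treated in \cite{HLG}, and the risk-sensitive average cost is treated in \cite{CCC} for compactly supported sojourn laws. We know of no earlier vanishing discount theory for the model of \cite{BS}.

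Both principles can fail in semi-Markov control, for the same reason. One sojourn may last for a time of order $1/\alpha$, and the controller cannot act until it ends. Whether this matters depends on how the growth of the utility compares with the tails of the sojourn laws. Theorem \ref{main} treats all growth rates and all tails together. It identifies every limit point of the value as the unique solution of a nonlocal equation, whose Hamiltonian is a limit of quantities defined by Perron roots. It also shows that the number of changes of stationary rule needed for a given accuracy stays bounded as $\alpha\to0$. We then compute the Hamiltonian in three cases.
\begin{itemize}
\item For power utilities, the limit exists under a regular variation condition on the sojourn laws. In a two-state model this condition is necessary, and the first principle holds exactly when the index is one (Theorem \ref{power}).
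\item For the exponential utility with $\gamma>0$, we find all limit points and a necessary and sufficient condition for the second principle (Theorem \ref{expo}). We also solve the average cost problem for arbitrary sojourn laws (Proposition \ref{average}). Example \ref{ex} shows that the average costs do not determine the discounted limit, and that this limit need not exist.
\item For $U(x)=\exp(x^p)$ and Weibull-type tails of shape $q<1$, the limit exists for every $p>0$. It passes from the risk-neutral value to the worst-case value at $p=q$ (Theorem \ref{weibull}).
\end{itemize}

The proofs use the viscosity approach to convergence \cite{BaS}, doubling of variables \cite{CIL}, and perturbed test functions \cite{Ev}. Principal eigenvectors serve as correctors, as in the large deviation theory of \cite{FK}, and they are selected by the improvement argument of \cite{HM}. The idea of obtaining simple policies from a comparison principle appears in \cite{Si}. Without control, the effect of long sojourns is known from Lamperti's occupation time theorem \cite{La} and from the large deviation principle of \cite{MZ}. Nonlocal Bellman equations for heavy-tailed waiting times appear in \cite{KV,Sub}.

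Section 2 sets up the model. Section 3 proves the general limit theorem, and Section 4 applies it to the three classes of utilities.

\section{The Control Model}
We work with a model $\{E,(A(i),i\in E),Q(\cdot,\cdot|i,a),C(i,a),U\}$, specified as follows.
\begin{itemize}
\item The state space $E$ and the action sets $A(i)$ are finite and nonempty.
\item $Q(dt,j|i,a)$ is a probability measure on $(0,\infty)\times E$. It is the joint law of the sojourn time and the next state.
\item The cost rate $C(i,a)$ is scaled to lie in $[0,1]$.
\item The utility $U:[0,\infty)\to\mathbb R$ is continuous and strictly increasing.
\end{itemize}
An \emph{edge} is a triple $e=(i,a,j)$ for which $Q_e(dt):=Q(dt,j|i,a)$ is nonzero, and we put $c_e=C(i,a)$. Let $T_m$ be the $m$th jump time, with $T_0=0$. Let $X_m$ be the state entered and $A_m$ the action chosen at that time. The action is kept until the next jump. There are finitely many sojourn laws, so $T_m\to\infty$ almost surely.

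\begin{definition}
A \emph{policy} chooses $A_m$ as a measurable function of the history up to $T_m$. The set of policies is $\Pi$. A \emph{rule} is a map $f$ with $f(i)\in A(i)$, and its edges are the edges $(i,f(i),j)$. A policy belongs to $\Pi_K$ if it changes its rule at most $K$ times. That is, there are stopping times $0=\sigma_0\le\dots\le\sigma_{K+1}=\infty$ of the jump chain and rules $f_k$, determined by the history at $\sigma_k$, such that $A_m=f_k(X_m)$ for $\sigma_k\le m<\sigma_{k+1}$.
\end{definition}

\begin{assumption}\label{irr}
For every rule $f$, the matrix $p_f(i,j)=Q((0,\infty),j|i,f(i))$ is irreducible.
\end{assumption}

This assumption is in force throughout. We write $m_f$ for the invariant distribution of $p_f$. Let $C_t=C(X_m,A_m)$ for $T_m\le t<T_{m+1}$. The normalized cost and the normalized optimal certainty equivalent are
\[
Y_\alpha=\alpha\int_0^\infty e^{-\alpha t}C_t\,dt\in[0,1],\qquad
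\CE_\alpha(i)=\alpha\,U^{-1}\Big(\inf_{\pi\in\Pi}\E^\pi_i\,U(Y_\alpha/\alpha)\Big).
\]

To treat different utilities together, put $\En_s[Z]=s^{-1}\log\E\, e^{sZ}$ for $s\neq0$. This entropic mean is monotone, commutes with adding constants, and has the tower property. Fix $\varphi\in C[0,1]$. On the triangle $\Delta=\{(z,x):z,x\ge0,\ z+x\le1\}$ define
\begin{equation}\label{value}
u_i^{\alpha,s}(z,x)=\inf_{\pi\in\Pi}\En^{\pi}_{s,i}\big[\varphi(x+zY_\alpha)\big].
\end{equation}
Define $u_i^{\alpha,s,K}$ in the same way with $\Pi_K$ in place of $\Pi$. The original problem corresponds to $(z,x)=(1,0)$ and the following choices.
\[
\begin{array}{c|cccc}
U(x)&x^p& e^{\gamma x}\ (\gamma>0)&-e^{-\gamma x}\ (\gamma>0)&\exp(x^p)\\ \hline
s&1&1/\alpha&-1/\alpha&\alpha^{-p}\\
\varphi(y)&\log(1+y^p)&\gamma y&\gamma y&y^p
\end{array}
\]

The pair $P=(z,x)$ is the augmented state of \cite{BS,BR}, consisting of the current discount factor and the accumulated normalized cost. A sojourn of length $t$ at cost rate $c$ moves it to
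\[
P[b,c]=(z-zb,\ x+zbc)\in\Delta,\qquad b=1-e^{-\alpha t}.
\]
Inside integrals and expectations, $b$ always denotes this function of the sojourn time. We write $P_m=(z_m,x_m)$ for the augmented state after $m$ jumps.

The functions under the infimum in \eqref{value} are bounded by $\|\varphi\|$ and equal $\varphi(x)$ at $z=0$. They have a common modulus of continuity that depends only on $\varphi$. The value functions inherit these properties, and they change by at most $\|\varphi-\tilde\varphi\|$ when $\varphi$ is replaced by $\tilde\varphi$. We need two dynamic programming inequalities:
\begin{align}
u_i^{\alpha,s}(P)&\ge\min_{a\in A(i)}\En_s^{i,a}\big[u^{\alpha,s}_{X_1}(P[b,C(i,a)])\big],\label{dp1}\\
u_i^{\alpha,s,K+1}(P)&\le\En^f_{s,i}\big[u^{\alpha,s,K}_{X_\sigma}(P_\sigma)\big].\label{dp2}
\end{align}
Here $\En_s^{i,a}$ refers to one step with law $Q(\cdot,\cdot|i,a)$, $f$ is any rule, and $\sigma$ is any almost surely finite stopping time. The first inequality follows by conditioning on the first jump. For the second, use $f$ until $\sigma$ and then a nearly optimal policy from $\Pi_K$. By equicontinuity, this policy can be taken constant on each cell of a finite Borel partition of $E\times\Delta$.

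\section{Vanishing Discount Problem}
Let $\Cc=C([0,1]^2)$, with the supremum norm. For a rule $f$ and $G\in\Cc$, define the matrix
\[
M_f(G)_{ij}=\int \exp\big(s\,b\,G(b,C(i,f(i)))\big)\,Q(dt,j|i,f(i)).
\]
It is irreducible. The spectral radius $\spr M_f(G-\lambda)$ is continuous and strictly monotone in $\lambda$. Comparison with $p_f$ shows that it equals $1$ for exactly one $\lambda$, which lies in $[\min G,\max G]$. Call this number $H_f^{\alpha,s}(G)$, and put
\[
H^{\alpha,s}(G)=\min_f H_f^{\alpha,s}(G).
\]
For either sign of $s$, the functional $H=H^{\alpha,s}$ satisfies
\begin{equation}\label{mon}
H(0)=0,\qquad H(G+\lambda)=H(G)+\lambda,\qquad G\le G'\ \Rightarrow\ H(G)\le H(G').
\end{equation}
Any such functional is $1$-Lipschitz. Since $\Cc$ is separable, every sequence of such functionals has a pointwise convergent subsequence, and the limit again satisfies \eqref{mon}.

Fix $L_0,q_0>0$ such that $Q_e((0,L_0])\ge q_0$ for every edge. Since $b\le\alpha t$,
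\begin{equation}\label{entry}
M_f(G)_{ij}\ge q_0\exp(-|s|\alpha L_0\|G\|)\qquad\text{whenever }p_f(i,j)>0.
\end{equation}

\begin{lemma}\label{corr}
Let $G\in\Cc$ and $\lambda=H^{\alpha,s}(G)$. There are a rule $f$ and a function $h:E\to\mathbb R$ with $\min h=0$ such that
\begin{equation}\label{cell}
\En_s^{i,a}\big[b\,(G(b,C(i,a))-\lambda)+h(X_1)\big]\ge h(i)\qquad(i\in E,\ a\in A(i)),
\end{equation}
with equality for $a=f(i)$. For fixed $G$, we have $\max h\to0$ as $\alpha\to0$, uniformly in $|s|\ge1$.
\end{lemma}
\begin{proof}
Choose $f$ with $H_f^{\alpha,s}(G)=\lambda$, and let $y=e^{sh}$ be a Perron vector of $M=M_f(G-\lambda)$. This gives the equality. Suppose that \eqref{cell} fails at $(i,a)$, and let $f'$ be $f$ with its action at $i$ changed to $a$. If $s>0$, then $M_{f'}(G-\lambda)y\le y$, strictly in coordinate $i$. By irreducibility the spectral radius is less than $1$, so $H_{f'}^{\alpha,s}(G)<\lambda$, a contradiction. If $s<0$, the inequalities for the matrix are reversed and the same contradiction follows.

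It suffices to prove the last claim along sequences on which $f$ is fixed and either $|s|\to\infty$ or $s$ converges. From $y_i\ge M_{ij}y_j$, irreducibility and \eqref{entry},
\[
\max h\le |E|\big(|s|^{-1}\log(1/q_0)+2\alpha L_0\|G\|\big).
\]
This settles the first case. In the second case $M\to p_f$ by dominated convergence. Hence the normalized Perron vector tends to a constant vector.
\end{proof}

A \emph{test function at} $P=(z,x)$ is a function $\psi\in C(\Delta)$ that agrees near $P$ with a $C^1$ function on $\mathbb R^2$. Define $D\psi(P)\in\Cc$ by
\[
D\psi(P)(b,c)=\frac{\psi(P[b,c])-\psi(P)}{b}\quad(b>0),\qquad D\psi(P)(0,c)=z\,(c\psi_x-\psi_z)(P).
\]
The map $P'\mapsto D\psi(P')\in\Cc$ is defined near $P$ and continuous at $P$. This follows from the mean value theorem for small $b$, and from uniform continuity for the other $b$. The limit equation is
\begin{equation}\label{hjb}
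H(Du(P))=0\quad(z>0),\qquad u(0,x)=\varphi(x).
\end{equation}

\begin{definition}
Let $H$ satisfy \eqref{mon}. A function $u\in C(\Delta)$ is a \emph{subsolution} if $H(D\psi(P))\ge0$ whenever $z>0$ and $\psi$ is a test function at $P$ with $\psi(P)=u(P)$ and $\psi\ge u$ on $\Delta$. It is a \emph{supersolution} if $H(D\psi(P))\le0$ whenever the same holds with $\psi\le u$. It is a \emph{(viscosity) solution} of \eqref{hjb} if it is both and $u(0,\cdot)=\varphi$.
\end{definition}

\begin{lemma}\label{comp}
Let $H$ satisfy \eqref{mon}.
\begin{itemize}
\item[(a)] If $u$ is a subsolution, $v$ is a supersolution and $u\le v$ at $z=0$, then $u\le v$.
\item[(b)] A $C^1$ function satisfying \eqref{hjb} pointwise is a solution. A solution $u$ satisfies $H(Du(P))=0$ at every interior point where it is differentiable.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Suppose not. Then $\max(u-v-\varepsilon z)>0$ for some $\varepsilon>0$. Let $P=(z,x)$ and $P'=(z',x')$ maximize
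\[
u(P)-v(P')-\varepsilon z-|P-P'|^2/(2\delta)
\]
over $\Delta^2$. As $\delta\to0$, the quantity $d=|P-P'|^2/\delta$ tends to $0$, and limit points of $P$ maximize $u-v-\varepsilon z$. So $z$ and $z'$ stay away from $0$. Fix $\delta$ such that $z'>0$ and $2\kappa:=\varepsilon z-3d>0$.

Write $P[b,c]=P+bN_cP$, where $N_c(z,x)=(-z,cz)$ is linear and has norm at most $\sqrt2$. Comparing the maximum with the value at $(P[b,c],P'[b,c])$ gives
\begin{equation}\label{far}
u(P[b,c])-u(P)\le v(P'[b,c])-v(P')-2\kappa b .
\end{equation}
For $R=(z_R,x_R)\in\Delta$, put
\begin{align*}
\psi_0(R)&=u(P)+\varepsilon(z_R-z)+\big(|R-P'|^2-|P-P'|^2\big)/(2\delta),\\
\psi_0'(R)&=v(P')-\big(|P-R|^2-|P-P'|^2\big)/(2\delta).
\end{align*}
Then $\psi_0\ge u$ with equality at $P$, and $\psi_0'\le v$ with equality at $P'$. A direct computation gives
\begin{equation}\label{near}
D\psi_0(P)-D\psi_0'(P')\le-\varepsilon z+\sqrt2\,d+2b/\delta\le-\kappa\qquad\text{for }b\le b_0:=\kappa\delta/2 .
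\end{equation}
Let $\chi$ and $\chi'$ be continuous cutoffs with values in $[0,1]$. They equal $1$ near $P$ and $P'$ respectively, and vanish at distance at least $b_0\min(z,z')$ from these points. The test functions
\[
\psi=\chi\psi_0+(1-\chi)u,\qquad\psi'=\chi'\psi_0'+(1-\chi')v
\]
satisfy $u\le\psi\le\psi_0$ and $\psi_0'\le\psi'\le v$. Use \eqref{near} for $b\le b_0$, and \eqref{far} for $b>b_0$, where the cutoffs vanish. We get $D\psi(P)\le D\psi'(P')-\kappa$. Hence
\[
0\le H(D\psi(P))\le H(D\psi'(P'))-\kappa\le-\kappa,
\]
a contradiction.

(b) The first claim follows from the monotonicity of $H$. For the second, there is a $C^1$ function $\psi_0$ touching $u$ from above near $P$, with $\psi_0-u=o(|\cdot-P|)$; see \cite[\S10.1.2]{EvB}. Join it to $u$ as in (a), using cutoffs with shrinking supports. Then $D\psi(P)\to Du(P)$ in $\Cc$, so $H(Du(P))\ge0$. The other inequality is symmetric.
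\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Suppose that Assumption \ref{irr} holds, and let $\varphi\in C[0,1]$.
\begin{itemize}
\item[(a)] Let $\alpha_n\to0$ and $|s_n|\ge1$. Suppose that $H^{\alpha_n,s_n}\to H$ pointwise on $\Cc$, as is always the case along a subsequence. Then \eqref{hjb} has exactly one solution $u$, and $u_i^{\alpha_n,s_n}\to u$ uniformly on $\Delta$ for every $i\in E$.
\item[(b)] For every $\varepsilon>0$ there are $K<\infty$ and $\alpha_0>0$ such that $u_i^{\alpha,s,K}\le u_i^{\alpha,s}+\varepsilon$ on $\Delta$ for all $i\in E$, $\alpha<\alpha_0$ and $|s|\ge1$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Write $u_i^n$, $u_i^{n,K}$ and $H^n$ for the objects with parameters $(\alpha_n,s_n)$. By the Arzel\`a--Ascoli theorem, any subsequence has a further subsequence along which $u_i^n$ and all the $u_i^{n,K}$ converge uniformly. Along it, put
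\[
v=\min_i\lim_n u_i^n,\qquad w_K=\max_i\lim_n u_i^{n,K}.
\]
The functions $w_K$ are equicontinuous and decrease in $K$. So they converge uniformly to some $w\ge v$. Both $v$ and $w$ equal $\varphi$ at $z=0$.

\emph{Step 1: $v$ is a supersolution.} Let $\psi$ touch $v$ from below at $P$, with $z>0$, and suppose that $H(D\psi(P))>0$. Subtracting a small multiple of $|\cdot-P|^2$ preserves this inequality and makes $P$ the only contact point. Put $G=D\psi(P)$ and $\lambda_n=H^n(G)$, and take $h_n$ from Lemma \ref{corr}.

Let $(i_n,R_n)$ minimize $u^n_i(R)-\psi(R)-h_n(i)$ over $E\times\Delta$. Since $h_n\to0$, we have $R_n\to P$. Since $\lim\lambda_n>0$, it follows that $D\psi(R_n)>G-\lambda_n$ for large $n$. By minimality, for all $j$, $c$ and $b>0$,
\[
u_j^n(R_n[b,c])-u^n_{i_n}(R_n)>b\,(G(b,c)-\lambda_n)+h_n(j)-h_n(i_n).
\]
By \eqref{cell}, the entropic mean of the left side is positive under every action at $i_n$. This contradicts \eqref{dp1}.

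\emph{Step 2: $w$ is a subsolution.} Let $\psi$ touch $w$ from above at $P$, with $z>0$. Put $G=D\psi(P)$ and suppose that $H(G)=-3\kappa<0$. Choose $\delta\in(0,1)$ such that $D\psi(R)\le G+\kappa$ whenever $|R-P|\le2\delta$. Take $f_n$ and $h_n$ from Lemma \ref{corr}. For large $n$ we have $\lambda_n=H^n(G)\le-2\kappa$.

Start from $(i,P)$ and use the rule $f_n$. Let $\sigma$ be the first $m$ with $1-e^{-\alpha_nT_m}\ge\delta$. For $m<\sigma$ we have $|P_m-P|\le2\delta$. Hence the bounded process $Z_m=\psi(P_m)+h_n(X_m)-\kappa z_m$ satisfies
\[
Z_{m+1}-Z_m\le b\,\big(G(b,C(X_m,A_m))-\lambda_n\big)+h_n(X_{m+1})-h_n(X_m)\qquad(m<\sigma).
\]
By the equality in \eqref{cell}, the process $\operatorname{sign}(s_n)\exp(s_nZ_{m\wedge\sigma})$ is a bounded supermartingale. Thus $\En_{s_n}[Z_\sigma]\le Z_0$. Since $z-z_\sigma\ge z\delta$, we obtain
\[
\En_{s_n}[\psi(P_\sigma)]\le\psi(P)-\kappa z\delta+\max h_n .
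\]
Also $u_j^{n,K}\le\psi+\|w_K-w\|+o(1)$ uniformly, as $n\to\infty$. So \eqref{dp2} gives
\[
w(P)\le w_{K+1}(P)\le w(P)-\kappa z\delta+\|w_K-w\| .
\]
This is false for large $K$.

By Lemma \ref{comp}(a), $w\le v$. Hence $w=v$ is a solution, and it is the only one. Each $\lim_nu_i^n$ lies between $v$ and $w$. The limit does not depend on the subsequence, so the whole sequence converges.

(b) Suppose not. Then there are $\alpha_n<1/n$ and $|s_n|\ge1$ such that $u_i^{n,n}-u_i^n>\varepsilon$ at some point of $E\times\Delta$. Pass to a subsequence as in (a). Since $u_i^{n,K}\ge u_i^{n,n}$ for $n\ge K$, we get $\max(w_K-v)\ge\varepsilon$ for every $K$. But $w_K\to v$ uniformly.
\end{proof}

\section{Special Utility Functions}
Theorem \ref{main} reduces the control problem to the asymptotics of finitely many Perron roots. We use the standard expansion of the simple eigenvalue $1$ of $p_f$: if $p_f+B$ is nonnegative, then
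\begin{equation}\label{pert}
\spr(p_f+B)=1+m_fB\mathbf 1+O(\|B\|^2)\qquad\text{as }B\to0.
\end{equation}

\subsection{Power Utility Function}
Put $\ell_{i,a}(\alpha)=\int(1-e^{-\alpha t})\,Q(dt,E|i,a)$ and $\ell_f=\sum_im_f(i)\ell_{i,f(i)}$. Define a probability measure $\nu_f^\alpha$ on $[0,1]^2$ by
\[
\int G\,d\nu_f^\alpha=\frac1{\ell_f(\alpha)}\sum_im_f(i)\int b\,G(b,C(i,f(i)))\,Q(dt,E|i,f(i)).
\]
Let $\rho_1=\delta_0$ and $\rho_0=\delta_1$. For $0<\beta<1$, let $\rho_\beta$ be the image of the measure $\beta(1-e^{-r})r^{-1-\beta}dr/\Gamma(1-\beta)$ on $(0,\infty)$ under $r\mapsto1-e^{-r}$. In all cases $\rho_\beta$ is a probability measure, and $\int(1-b)^k\rho_\beta(db)=(k+1)^\beta-k^\beta$ for $k\ge1$.

\begin{theorem}\label{power}
Suppose that Assumption \ref{irr} holds, and let $\Phi\in C[0,1]$.
\begin{itemize}
\item[(a)] Suppose that $\alpha_n\to0$ and $\nu_f^{\alpha_n}\to\nu_f$ weakly for every $f$. Then $\inf_\pi\E_i^\pi\Phi(Y_{\alpha_n})\to V(1,0)$, where $V$ is the unique solution of
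\begin{equation}\label{lin}
\min_f\int DV(P)\,d\nu_f=0,\qquad V(0,x)=\Phi(x).
\end{equation}
\item[(b)] Suppose that every $\ell_{i,a}$ is regularly varying at $0$, and that all ratios $\ell_{i,a}/\ell_{i',a'}$ converge in $[0,\infty]$ as $\alpha\to0$. Then $\nu_f^\alpha\to\rho_{\beta_f}\otimes\mu_f$ for some $\beta_f\in[0,1]$ and some probability measure $\mu_f$. In particular, $\CE_\alpha(i)$ converges for $U(x)=x^p$, $p>0$. If every $\beta_f$ equals $1$, the limit is $g_0:=\min_f\int c\,\mu_f(dc)$ for every $p$.
\item[(c)] Consider the uncontrolled model with $E=\{0,1\}$, $C(i)=i$ and $Q(dt,j|i)=F(dt)/2$. Put $\ell(\alpha)=\int(1-e^{-\alpha t})F(dt)$. Then $\CE_\alpha$ converges for both $U(x)=x^2$ and $U(x)=x^4$ if and only if $\ell$ is regularly varying at $0$. If the index is $\beta$, the limit for $x^2$ is $2^{-(1+\beta)/2}$. It equals the risk-neutral value $1/2$ exactly when $\beta=1$.
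\end{itemize}
\end{theorem}
\begin{proof}
(a) Adding a constant, we may assume $\Phi\ge1$. Take $s=1$ and $\varphi=\log\Phi$. We have $M_f(G-\lambda)=p_f+O(\ell_f(\alpha))$ and $\ell_f(\alpha)\to0$. So \eqref{pert} gives
\[
\frac{\spr M_f(G-\lambda)-1}{\ell_f(\alpha_n)}\longrightarrow\int\frac{e^{b(G-\lambda)}-1}{b}\,d\nu_f ,
\]
where the integrand is $G-\lambda$ at $b=0$. The limit is strictly decreasing in $\lambda$. Hence $H_f^{\alpha_n,1}(G)$ converges to its zero, which we call $H_f(G)$.

For $G=D\psi(P)$ and $\lambda=0$, the integrand is $e^{-\psi(P)}D(e^\psi)(P)$. Thus $\min_fH_f(D\psi(P))$ has the same sign as $\min_f\int D(e^\psi)(P)d\nu_f$. If $u$ is the limit in Theorem \ref{main}, then $V=e^u$ solves \eqref{lin}. Here positive test functions suffice, since one from below may be replaced by its maximum with $1/2$. Uniqueness follows from Lemma \ref{comp}(a).

(b) The measure $\nu_f^\alpha$ is a mixture over $i$ with weights $m_f(i)\ell_{i,f(i)}/\ell_f$, and these weights converge. In the $i$th component, $c$ equals $C(i,f(i))$. With $\ell=\ell_{i,f(i)}$, the $k$th moment of $1-b$ in that component is
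\[
\frac{\ell((k+1)\alpha)-\ell(k\alpha)}{\ell(\alpha)}\longrightarrow(k+1)^\beta-k^\beta\qquad(k\ge1).
\]
Here $\beta$ is the index of $\ell$, which lies in $[0,1]$ because $\ell$ is increasing and concave. Components with positive limiting weight have the same index. This proves the convergence of $\nu_f^\alpha$, and (a) gives $\CE_\alpha(i)\to V(1,0)^{1/p}$ with $\Phi(y)=y^p$.

Suppose that every $\beta_f$ equals $1$ and that $\Phi$ is $C^1$ and nondecreasing. For $V=\Phi(x+zg_0)$ we have
\[
\int DV\,d\nu_f=z\,\Phi'(x+zg_0)\Big(\int c\,d\mu_f-g_0\Big).
\]
So $V$ solves \eqref{lin}. Now approximate $y^p$ uniformly by such functions.

(c) Sufficiency follows from (b). For the rest we may choose $X_0$ uniformly, since this changes $Y_\alpha$ by at most $1-e^{-\alpha T_1}$. Then $Z=2Y_\alpha-1$ is symmetric and has the law of $b\epsilon+(1-b)Z'$. Here $\epsilon$ is a random sign, $Z'$ is a copy of $Z$, and $b,\epsilon,Z'$ are independent. With $\ell_k=\ell(k\alpha)$, this gives
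\begin{align*}
\ell_2\,\E Z^2&=2\ell_1-\ell_2,\\
\ell_4\,\E Z^4&=4\ell_1-6\ell_2+4\ell_3-\ell_4+6(2\ell_3-\ell_2-\ell_4)\,\E Z^2 .
\end{align*}
In particular $\E Y_\alpha^2=\ell_1/(2\ell_2)$, which yields the stated limit.

Suppose that $\E Y_\alpha^2$ and $\E Y_\alpha^4$ converge. Then $\E Z^2$ and $\E Z^4$ converge. The first identity shows that $\ell_2/\ell_1$ converges in $[1,2]$, and hence $\ell_4/\ell_1$ converges. The second shows that $\ell_3/\ell_1$ converges. So $\ell(k\alpha)/\ell(\alpha)$ converges for all $k$ in the dense multiplicative group generated by $2$ and $3$. The limit is multiplicative and monotone, hence of the form $k^\beta$. Monotonicity of $\ell$ extends the convergence to all $k>0$.
\end{proof}

If all mean sojourn times are finite, then (b) applies with $\beta_f=1$. In that case $\mu_f$ is the long-run distribution of the cost rate under $f$, and $g_0$ is the optimal risk-neutral average cost. If instead all $\beta_f$ equal some $\beta\in(0,1)$, then \eqref{lin} becomes
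\[
\min_f\int\!\!\int_0^\infty\big[V(ze^{-r},x+cz(1-e^{-r}))-V(z,x)\big]\frac{dr}{r^{1+\beta}}\,\mu_f(dc)=0 .
\]
This is the Bellman equation of a stable subordinator whose jumps carry controlled cost rates.

\subsection{Exponential Utility Function}
From now on $\alpha_n\to0$ and $s_n\to+\infty$. Suppose that, for every edge $e$, the images of $Q_e$ under $t\mapsto\alpha_nt$ satisfy the large deviation principle on $[0,\infty]$ with speed $s_n$ and rate function $I_e$. Since $[0,\infty]$ is compact, this always holds along a subsequence \cite[Lemma 4.1.23]{DZ}. Put
\[
J_f(G)=\max_{e\text{ edge of }f}\ \sup_{0<r\le\infty}\Big[G(1-e^{-r},c_e)-\frac{I_e(r)}{1-e^{-r}}\Big].
\]

\begin{lemma}\label{long}
If $\lambda<J_f(G)$, then $\spr M_f(G-\lambda)\to\infty$. If $\lambda>J_f(G)$ and $r_0>0$, then the contribution of $\{\alpha_nt\ge r_0\}$ to each entry of $M_f(G-\lambda)$ is $O(e^{-\eta s_n})$ for some $\eta>0$.
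\end{lemma}
\begin{proof}
In the first case, Varadhan's lemma \cite[\S4.3]{DZ} shows that some entry is eventually at least $e^{\eta s_n}$, with $\eta>0$. Its edge lies on a cycle of length at most $|E|$. By \eqref{entry}, the other entries on this cycle are at least $e^{-o(s_n)}$. So the product along the cycle tends to infinity, and so does the spectral radius.

In the second case, the function $(1-e^{-r})(G(1-e^{-r},c_e)-\lambda)-I_e(r)$ has a negative supremum on $[r_0,\infty]$. The claim is then the upper bound in Varadhan's lemma on this closed set.
\end{proof}

For $v\in\mathbb R^E$, let $L_f(v)$ be the infimum of those $\lambda$ for which the matrix
\begin{equation}\label{mgf}
\Big(\int e^{(v_i-\lambda)t}\,Q(dt,j|i,f(i))\Big)_{i,j}
\end{equation}
has finite entries and spectral radius at most $1$. For $\lambda>L_f(v)$ the spectral radius is less than $1$. For $\lambda<L_f(v)$, it exceeds $1$ even when the integrals are restricted to $t\le L$, provided $L$ is large. This follows from monotone convergence and irreducibility. For $\theta>0$, put
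\[
g_f(\theta)=\theta^{-1}L_f\big(\theta\,C(\cdot,f(\cdot))\big),\qquad g(\theta)=\min_fg_f(\theta),\qquad W_0(\theta)=\int_0^\theta g(\theta')\,d\theta' .
\]
The next result identifies $g$ as the optimal risk-sensitive average cost.

\begin{proposition}\label{average}
Suppose that Assumption \ref{irr} holds, and let $\theta>0$. Under a rule $f$, the quantity $(\theta T)^{-1}\log\E_i\exp(\theta\int_0^TC_t\,dt)$ converges to $g_f(\theta)$ as $T\to\infty$. Under any policy, its lower limit is at least $g(\theta)$.
\end{proposition}
\begin{proof}
Put $S(T)=\exp(\theta\int_0^TC_t\,dt-\lambda T)$. First let $\lambda>\theta g_f(\theta)$, and let $M$ be the matrix \eqref{mgf} with $v=\theta C(\cdot,f(\cdot))$. Between jumps $S$ is monotone. So under $f$,
\[
\E_iS(T)\le\sum_{m\ge0}\E_iS(T_m)=\sum_{m\ge0}(M^m\mathbf 1)_i<\infty,
\]
uniformly in $T$. This gives the upper bound.

Now let $\lambda<\theta g(\theta)$. Choose $L\ge L_0$ such that the matrices restricted to $t\le L$ have spectral radius greater than $1$ for every rule. Let $y$ be a Perron vector of one with the least spectral radius. The improvement argument in Lemma \ref{corr} gives
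\[
\sum_jy_j\int_{(0,L]}e^{(\theta C(i,a)-\lambda)t}\,Q(dt,j|i,a)\ge y_i\qquad\text{for all }(i,a).
\]
Hence $y_{X_m}S(T_m)\mathbf 1\{T_k-T_{k-1}\le L\text{ for }k\le m\}$ is a submartingale under every policy. Stop it at the first jump after $T$. The stopped process is bounded, and its final value is at most a constant times $S(T)$, with a constant independent of $T$. Thus $\inf_T\E_iS(T)>0$. The same argument in the model whose only rule is $f$ gives the lower bound $g_f(\theta)$ under $f$.
\end{proof}

Now take $s_n=1/\alpha_n$. For the usual laws, the rate function does not depend on the sequence. It is $\xi r$ for exponential and gamma laws with rate $\xi$. It is infinite on $(0,\infty]$ for bounded laws, and zero for Pareto and lognormal laws. Call a rule $f$ \emph{safe for $W$ at $\theta$} if
\begin{equation}\label{safe}
W(\theta)\ge W(\theta e^{-r})+c_e\,\theta\,(1-e^{-r})-I_e(r)\qquad\text{for all edges $e$ of $f$ and }r\in(0,\infty].
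\end{equation}
The right side is the exponent of the following scenario: the current sojourn lasts for a time $r/\alpha$, and the controller resumes afterwards with value $W$.

\begin{theorem}\label{expo}
Suppose that Assumption \ref{irr} holds, and let $U(x)=e^{\gamma x}$ with $\gamma>0$. Let $\alpha_n\to0$ be a sequence with rate functions $I_e$ at speed $1/\alpha_n$.
\begin{itemize}
\item[(a)] We have $\CE_{\alpha_n}(i)\to W(\gamma)/\gamma$. Here $W$ is the smallest Lipschitz function on $[0,\gamma]$ with $W(0)=0$ and the following property: for almost every $\theta$, some rule $f$ is safe for $W$ at $\theta$ and satisfies $W'(\theta)\ge g_f(\theta)$.
\item[(b)] We have $W(\gamma)\ge W_0(\gamma)$. Equality holds if and only if, for almost every $\theta\in(0,\gamma)$, some rule with $g_f(\theta)=g(\theta)$ is safe for $W_0$ at $\theta$. In particular, equality holds for bounded sojourn times.
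\end{itemize}
\end{theorem}
\begin{proof}
We first show that
\begin{equation}\label{Hexp}
H_f^{\alpha_n,1/\alpha_n}(G)\longrightarrow H_f(G):=\max\big\{L_f(v),\,J_f(G)\big\},\qquad v_i=G(0,C(i,f(i))).
\end{equation}
Let $\lambda>\lambda'>H_f(G)$. For small $r_0$ and $\alpha t\le r_0$,
\[
\alpha^{-1}b\,(G(b,c)-\lambda)\le t\,(G(0,c)-\lambda').
\]
By Lemma \ref{long}, $M_f(G-\lambda)$ is therefore bounded by the matrix \eqref{mgf} at $\lambda'$, plus $o(1)$. So its spectral radius is eventually less than $1$. If $\lambda<J_f(G)$, the spectral radius tends to infinity by Lemma \ref{long}. If $\lambda<L_f(v)$, it is eventually greater than $1$, by Fatou's lemma. This proves \eqref{Hexp}.

(a) Apply Theorem \ref{main} with $\varphi(y)=\gamma y$ and $H=\min_fH_f$. The limit has the form $u(z,x)=\gamma x+W(\gamma z)$, with $W$ Lipschitz and $W(0)=0$. Also $\CE_{\alpha_n}(i)\to W(\gamma)/\gamma$. Let $\theta=\gamma z\in(0,\gamma)$ be a point where $W$ is differentiable. Then
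\[
Du(b,c)=\theta c+\frac{W(\theta-\theta b)-W(\theta)}b,\qquad Du(0,c)=\theta\,(c-W'(\theta)).
\]
By \eqref{Hexp}, $H_f(Du)\le0$ holds exactly when $f$ is safe for $W$ at $\theta$ and $W'(\theta)\ge g_f(\theta)$. Lemma \ref{comp}(b) gives $H(Du)=0$. So $W$ has the stated property.

Let $\tilde W$ be another such function, and define $\tilde u$ from it in the same way. Suppose that $k(\theta)=W(\theta)-\tilde W(\theta)-\varepsilon\theta$ is positive somewhere, for some $\varepsilon>0$. The Lipschitz function $k$ maps the set $\{\theta:k(\theta)=\max_{[0,\theta]}k\}$ onto a nondegenerate interval. So this set has positive measure. Choose $\theta\in(0,\gamma)$ in it at which $W$ and $\tilde W$ are differentiable and $H(D\tilde u)\le0$. At this point $Du\le D\tilde u-\varepsilon\theta$. Hence $H(Du)<0$, a contradiction. Thus $W\le\tilde W$.

(b) Since $W'\ge g$ almost everywhere, $W-W_0$ is nondecreasing. So $W(\gamma)\ge W_0(\gamma)$, with equality exactly when $W=W_0$ on $[0,\gamma]$. By (a), this happens exactly when $W_0$ has the property stated there. For bounded sojourn times every rule is safe.
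\end{proof}

\begin{example}\label{ex}
Let $E=\{0,1\}$. State $0$ has one action, cost rate $0$ and an exponential sojourn of rate $1$, and it leads to state $1$. In state $1$, action $a_1$ has cost rate $1/2$ and an exponential sojourn of rate $1/20$. Action $a_2$ has cost rate $1$ and an exponential sojourn of rate $3$. Both lead to state $0$. Let $g_1$ and $g_2$ be the average costs of the two rules.

(i) \emph{The integral formula fails.} We have $g_1\le1/2$, and \eqref{mgf} gives
\[
\theta=\frac3{1-g_2(\theta)}-\frac1{g_2(\theta)} .
\]
Thus $g_2$ is increasing, $g_2(3/2)=1/3$ and $g_2(4)=1/2$. So $g\le1/2$ everywhere, $g\le1/3$ on $(0,3/2]$, and only $a_1$ is average optimal for $\theta>4$. For $4<\theta<5$ it follows that
\[
W_0(\theta)-W_0(\theta/10)\le\tfrac12(\theta-\theta/10)-\tfrac16 .
\]
The edge of $a_1$ has $I_e(\log10)=(\log10)/20<1/6$. So \eqref{safe} fails for $W_0$ at $r=\log10$. Hence $\lim_{\alpha\to0}\CE_\alpha>W_0(\gamma)/\gamma$ for every $\gamma>4$.

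(ii) \emph{The average costs do not determine the limit.} Give both actions in state $1$ exponential sojourns of rate $5$. Let them lead to state $0$ with probabilities $1/100$ and $3/5$ respectively, and back to state $1$ otherwise. Under each rule the process $(C_t)$ has the same law as before, so $g_1$ and $g_2$ are unchanged. But now $I_e(r)\ge c_e\theta(1-e^{-r})$ for all edges and all $\theta\le5$, so every rule is safe for $W_0$. Hence $\lim_{\alpha\to0}\CE_\alpha=W_0(\gamma)/\gamma$ for $\gamma\le5$.

(iii) \emph{The limit need not exist.} In model (ii), let $a_1$ lead to state $0$ after a time $\tau$, where $\mathbb P(\tau=k!)$ is proportional to $e^{-k!/20}$ for $k\ge1$. Let $W_0$ refer to this new model. We still have $g_1\le1/2$, and $g_2$ is unchanged. Along $\alpha_k=1/(k!\sqrt k)$, the rate function of the new edge is infinite on $(0,\infty]$. So $\CE_{\alpha_k}\to W_0(\gamma)/\gamma$ for $\gamma\le5$. Along $\alpha_k=(\log10)/k!$, we have $I_e(\log10)=(\log10)/20$. The argument in (i) then gives a strictly larger limit for $\gamma>4$. Thus $\CE_\alpha$ has no limit when $4<\gamma\le5$.
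\end{example}

\subsection{Stretched Exponential Utility Function}
Suppose now that the sojourn laws have tails of Weibull type:
\begin{equation}\label{wt}
-\log Q_e((t,\infty))\sim\kappa_et^q\quad(t\to\infty),\qquad 0<q<1,\quad 0<\kappa_e<\infty,
\end{equation}
for every edge. The mean sojourn times $\bar\tau(i,a)$ are then finite. Let $\mu_f$ and $g_0$ be as in Theorem \ref{power}, so that $\mu_f$ is proportional to $\sum_im_f(i)\bar\tau(i,f(i))\delta_{C(i,f(i))}$.

\begin{theorem}\label{weibull}
Suppose that Assumption \ref{irr} and \eqref{wt} hold, and let $U(x)=\exp(x^p)$ with $p>0$. Then $\CE_\alpha(i)$ converges as $\alpha\to0$.
\begin{itemize}
\item[(a)] If $p<q$, the limit is $g_0$.
\item[(b)] If $p>q$, the limit is $c^*=\max_i\min_{a\in A(i)}C(i,a)$.
\item[(c)] If $p=q$, the limit is $u(1,0)^{1/p}$. Here $u$ solves \eqref{hjb} with $\varphi(y)=y^p$, $I_e(r)=\kappa_er^q$ and
\begin{equation}\label{Hw}
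H(G)=\min_f\max\Big\{\int G(0,c)\,\mu_f(dc),\ J_f(G)\Big\}.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
Take $s=\alpha^{-p}$. By \eqref{wt}, the large deviation principle holds at this speed. On $(0,\infty]$ the rate function is $\infty$, $\kappa_er^q$ or $0$, according as $p<q$, $p=q$ or $p>q$.

Suppose that $p\le q$, so that $s\alpha\to0$. Let $\lambda>J_f(G)$ and $B=\|G-\lambda\|$. For $\alpha t\le r_0$ we have $s\alpha t\le r_0^{1-p}t^p$, and therefore
\[
\frac{|e^{sb(G-\lambda)}-1|}{s\alpha}\le Bt\exp\big(Br_0^{1-p}t^p\big).
\]
For small $r_0$, the right side is integrable under every $Q_e$. By Lemma \ref{long} and \eqref{wt}, the region $\alpha t>r_0$ contributes $o(s\alpha)$ to $M_f(G-\lambda)-p_f$. Dominated convergence and \eqref{pert} give
\[
\frac{\spr M_f(G-\lambda)-1}{s\alpha}\longrightarrow\sum_im_f(i)\,\bar\tau(i,f(i))\,\big(G(0,C(i,f(i)))-\lambda\big).
\]
Together with the first part of Lemma \ref{long}, this shows that $H^{\alpha,s}$ converges to \eqref{Hw}. Theorem \ref{main} now gives (c). If $p<q$, then $J_f=-\infty$. In that case $\varphi(x+zg_0)$ solves \eqref{hjb} for every nondecreasing $C^1$ function $\varphi$. Uniform approximation of $y^p$ gives (a).

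Suppose that $p>q$. Then $J_f(G)=\max_{i,b}G(b,C(i,f(i)))$. Comparison with $p_f$ gives $H_f^{\alpha,s}(G)\le J_f(G)$, and Lemma \ref{long} gives $H_f^{\alpha,s}(G)\to J_f(G)$. Let $u=\varphi(x+zc^*)$, with $\varphi$ nondecreasing and $C^1$. Then $Du(b,c)\ge0$ for $c\ge c^*$, and $Du(b,c)\le0$ for $c\le c^*$. Every rule uses a cost rate of at least $c^*$, and some rule uses none above $c^*$. Hence $\min_fJ_f(Du)=0$, and approximation gives (b).
\end{proof}

\begin{remark}
We end with three comments.
\begin{enumerate}
\item The failure of the integral formula is caused by control. Let $\xi_e$ be the supremum of those $\xi$ with $\int e^{\xi t}Q_e(dt)<\infty$. Then $g_f(\theta)\ge c_e-\xi_e/\theta$ for every edge of $f$. Markov's inequality gives $I_e(r)\ge\xi_er$ at speed $1/\alpha_n$. If there is only one rule, integrating the first inequality shows that this rule is safe for $W_0$. So for $\gamma>0$ the formula holds without control, whatever the sojourn laws.

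\item Theorem \ref{main} also applies to the probability criterion. Suppose that $s_n\to+\infty$ and that $H^{\alpha_n,s_n}$ converges. Then $s_n^{-1}\log\inf_\pi\mathbb P_i^\pi(Y_{\alpha_n}>y)$ converges in $[-\infty,0]$ for all but countably many $y$. Indeed, for $\varphi(t)=-k(y-t)^+$ and $\eta>0$,
\[
\mathbf 1_{\{t>y\}}\le e^{s\varphi(t)}\le\mathbf 1_{\{t>y-\eta\}}+e^{-sk\eta}.
\]
Letting $n\to\infty$ and then $k\to\infty$ shows that the upper limit at $y$ is at most the lower limit at $y-\eta$. The lower limit is monotone in $y$, so it has at most countably many discontinuities.

\item Finiteness and irreducibility provide the small correctors of Lemma \ref{corr}. We make no claim for the countable state spaces allowed in \cite{BS}, or for reducible models.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}
\bibitem{BaS} G. Barles and P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, \emph{Asymptotic Anal.} 4 (1991), 271--283.
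\bibitem{BPS} N. B\"auerle, M. Pitera and \L. Stettner, Policy stability and ultimate stationarity in discounted risk-sensitive stochastic control, arXiv:2601.06998.
\bibitem{BR} N. B\"auerle and U. Rieder, More risk-sensitive Markov decision processes, \emph{Math. Oper. Res.} 39 (2014), 105--120.
\bibitem{BS} A. Bhabak and S. Saha, Risk-sensitive semi-Markov decision problems with discounted cost and general utilities, arXiv:2101.04510.
\bibitem{CC} R. Cavazos-Cadena and D. Cruz-Su\'arez, Discounted approximations to the risk-sensitive average cost in finite Markov chains, \emph{J. Math. Anal. Appl.} 450 (2017).
\bibitem{CH} R. Cavazos-Cadena and D. Hern\'andez-Hern\'andez, Vanishing discount approximations in controlled Markov chains with risk-sensitive average criterion, \emph{Adv. Appl. Probab.} 50 (2018).
\bibitem{CCC} S. Ch\'avez-Rodr\'iguez, R. Cavazos-Cadena and H. Cruz-Su\'arez, Controlled semi-Markov chains with risk-sensitive average cost criterion, \emph{J. Optim. Theory Appl.} 170 (2016), 670--686.
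\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, \emph{Bull. Amer. Math. Soc.} 27 (1992), 1--67.
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.
\bibitem{Ev} L. C. Evans, The perturbed test function method for viscosity solutions of nonlinear PDE, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 111 (1989), 359--375.
\bibitem{EvB} L. C. Evans, \emph{Partial Differential Equations}, 2nd ed., Amer. Math. Soc., 2010.
\bibitem{FK} J. Feng and T. G. Kurtz, \emph{Large Deviations for Stochastic Processes}, Amer. Math. Soc., 2006.
\bibitem{HM} R. A. Howard and J. E. Matheson, Risk-sensitive Markov decision processes, \emph{Management Sci.} 18 (1972), 356--369.
\bibitem{HLG} Y. Huang, Z. Lian and X. Guo, Risk-sensitive semi-Markov decision processes with general utilities and multiple criteria, \emph{Adv. Appl. Probab.} 50 (2018), 783--804.
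\bibitem{KV} V. N. Kolokoltsov and M. A. Veretennikova, A fractional Hamilton Jacobi Bellman equation for scaled limits of controlled continuous time random walks, \emph{Commun. Appl. Ind. Math.} 6 (2014).
\bibitem{La} J. Lamperti, An occupation time theorem for a class of stochastic processes, \emph{Trans. Amer. Math. Soc.} 88 (1958), 380--387.
\bibitem{MZ} M. Mariani and L. Zambotti, Large deviations for the empirical measure of heavy tailed Markov renewal processes, arXiv:1203.5930.
\bibitem{MR} J.-L. Menaldi and M. Robin, Remarks on risk-sensitive control problems, \emph{Appl. Math. Optim.} 52 (2005), 297--310.
\bibitem{Si} M. S\^irbu, Asymptotic Perron's method and simple Markov strategies in stochastic games and control, \emph{SIAM J. Control Optim.} 53 (2015).
\bibitem{Sub} \emph{Dynamic programming principle and viscosity solutions of Hamilton--Jacobi--Bellman equations for sub-diffusions}, preprint, arXiv:2612.47124.
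\end{thebibliography}

\end{document}
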